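# Invasibility Implies Global Stabilizability of Generic Age-Structured Communities when Harvesting All Species is Inevitable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilution removes all species and all ages at the same per-capita rate. We ask when such an input, positive and bounded, can globally stabilize the coexistence of $N$ species. We consider integro-partial differential equations (IPDEs) in which mortality and bounded fertility depend on age and, analytically, on finitely many weighted biomasses. We assume no particular interaction network, no Lyapunov function, and no reduction to ordinary differential equations (ODEs).

Suppose that every equilibrium that lacks a species can be invaded at the dilution setpoint, that the uninvadable equilibria at this and higher dilution rates are bounded, and that the largest admissible dilution exceeds every intrinsic growth rate. We prove that, for almost all values of finitely many model parameters, a sampled-data state feedback makes a coexistence equilibrium globally asymptotically and locally exponentially stable. The feedback thins out the community and reassembles it by controlled invasions, following a nonlinear version of Lemke's complementary path. An example shows that "almost all" cannot be replaced by "all". For two Lotka–Volterra competitors with different growth rates, we locate the threshold for global stabilizability.

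## I. Introduction

The survival and fertility of an organism depend on its age and on the populations around it. Predators may prefer juveniles, crowding may suppress reproduction, and adults may eat their own young. Since the work of Gurtin and MacCamy [1], such effects have been modeled by nonlinear transport equations with nonlocal birth conditions. The coexistence equilibria of these models are often unstable.

The available actuation is usually crude. Dilution in a bioreactor is a single nonnegative signal that distinguishes neither species nor ages. It cannot change the ratio of two populations directly, and any attempt to curb an abundant species also hits the rare ones. This paper shows that such an input nevertheless suffices for global stabilization, under a condition that involves only the equilibria of the model.

### A. Related Work: Control of Population Models

For a **single population**, Karafyllis and Krstić [2] split the IPDE into an ODE and an autonomous, stable delay equation. For several populations, this splitting requires every interaction to affect all ages of a species equally.

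For **multi-species models**, Veil, Krstić, Karafyllis, Diagne, and Sawodny [3] used the splitting to stabilize a marginally stable predator-prey pair by common dilution. Their results are global for the reduced ODE and regional for the IPDE, and they regard regional results as the limit of what is possible with several age-structured species. Later work gives strict control Lyapunov functions for planar models [4], and robustness of the reduced ODE to errors in the growth rates [5]. Two competitors are stabilized regionally in [6], and [7] presents a global backstepping design for cyclic competition among $N$ species. In both [6] and [7] the input acts on one selected species. Without age structure, dilution feedback was used to make two chemostat competitors coexist in [8].

In **ecology**, coexistence is commonly tested by invasibility: a missing species should be able to grow when rare. Invasibility of all boundary equilibria does not imply coexistence, as the cycle of May and Leonard [9] shows. Further conditions, such as acyclicity, are needed [10], [11].

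### B. Contributions

Our main result, Theorem 2, says that with dilution feedback the invasibility test on equilibria is generically sufficient, and that it yields global stability of a coexistence equilibrium of the full IPDE. It requires analytic interactions, bounded fertility, bounded uninvadable equilibria, and a maximal dilution that washes out all species. It allows any number of species, age-selective interactions, and exponentially unstable equilibria. The dilution never has to fall more than an arbitrarily small amount below its setpoint.

Theorem 2 follows from Theorem 1, which involves no genericity. There, a prescribed equilibrium with a stabilizable linearization is globally stabilized whenever a nondegenerate path of uninvadable equilibria joins it to extinction.

The starting observation is that uninvadable equilibria solve a complementarity problem, and that common dilution enters this problem exactly as the artificial variable of Lemke's algorithm [12]. We show that the controlled PDE can be made to follow Lemke's path, including its changes of species composition. The path argument is Lemke's. Slow motion along equilibria is the quasi-static deformation method of Coron and Trélat [13], which we carry to high order because stabilizability can fail along the path. The prioritized switching follows the idea of patchy feedback [14].

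The feedback uses the model and samples of the age profiles. We prove its existence and describe its structure, but we do not give it in closed form.

*Organization:* Section II introduces the model. Section III builds the feedback. Sections IV and V prove the two main theorems, Section VI gives examples, and Section VII concludes.

*Notation:* A dot denotes $\partial_t$ and a prime denotes $\partial_a$. Integrals without limits are over $a\in[0,A]$. For an index set $S$, $z_S$ is the corresponding subvector. The vector of ones is $\mathbf 1$, and $D_\alpha=\operatorname{diag}(\alpha)$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The constant $C$ may change from line to line.

## II. System Model

For $i=1,\dots,N$, consider

$$\dot x_i+x_i'=-x_i\big[\mu_i(a)+d_i+F_i(a,P(t))+u(t)\big],\tag{1a}$$

$$x_i(0,t)=\int k_i(a)\,e^{-R_i(a,P(t))}\,x_i(a,t)\,da,\tag{1b}$$

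$$P(t)=b+D_\alpha\sum_{j=1}^N\int g_j(a)\,x_j(a,t)\,da .\tag{1c}$$

The *environment* $P\in\mathbb R^m$ collects weighted biomasses, such as food, predators, or competitors. It acts on mortality through $F_i$ and on fertility through $R_i$, and no monotonicity is imposed on either. The parameters are the background mortalities $d\in[0,\infty)^N$, the background environment $b\in(0,\infty)^m$, and the gains $\alpha\in(0,\infty)^m$.

The following assumption holds throughout.

**Assumption 1.**

1. The functions $\mu_i,k_i:[0,A]\to[0,\infty)$ and $g_i:[0,A]\to[0,\infty)^m$ are continuous, and $k_i\not\equiv0$.
2. The maps $P\mapsto F_i(\cdot,P)$ and $P\mapsto R_i(\cdot,P)$ are real analytic from $(0,\infty)^m$ to $C[0,A]$, and $F_i,R_i\ge0$.
3. Inputs are piecewise continuous with values in $[u_-,u_+]$, where $0\le u_-<u_+$ and $u_+>\max_i\zeta_i$. Here $\zeta_i$ is the real root of the Lotka–Sharpe equation $\int k_i(a)e^{-\int_0^a(\mu_i+\zeta_i)}da=1$.

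Solutions are understood along characteristics. For an equilibrium $x^*$ with all species present and dilution $u^*$, put

$$\rho(t)=\max_i\Big\|\ln\frac{x_i(\cdot,t)}{x_i^*}\Big\|_\infty .$$

We call $x^*$ **globally stabilizable** if there are a feedback with values in $[u_-,u_+]$, a function $\vartheta\in\mathcal K$ that is linear near zero, and $\sigma_0>0$, such that every solution with $\rho(0)<\infty$ satisfies $u(t)\to u^*$ and

$$\rho(t)\le\vartheta(\rho(0))\,e^{-\sigma_0t},\qquad t\ge0.\tag{2}$$

### A. Steady-State Analysis

For constant $P$, let $r_i(P)\le\zeta_i$ be the real root of

$$\chi_i(r,P):=\int k_i(a)\,e^{-R_i(a,P)-\int_0^a(\mu_i+F_i(\cdot,P)+r)}\,da=1 .$$

Let $\phi_i(\cdot,P)$ be the probability density proportional to $e^{-\int_0^a(\mu_i+F_i+r_i)}$, and let $c_i(P)=\int g_i\phi_i$. These quantities are analytic in $P$. Define

$$G_i(P,u)=r_i(P)-d_i-u,\qquad H(z,P)=P-b-D_\alpha\sum_jz_jc_j(P).$$

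The equilibria of (1) are the profiles $x_i=z_i\phi_i(\cdot,P)$ for which $e=(z,P,u)$ satisfies

$$z\ge0,\qquad H=0,\qquad z_iG_i=0\ \text{ for all }i.\tag{3}$$

The *support* of $e$ is $S=\{i:z_i>0\}$. An equilibrium with full support is a *coexistence equilibrium*.

An equilibrium is *invadable* if $G_i>0$ for some $i$, and *uninvadable* otherwise. Let $\Gamma$ be the set of uninvadable equilibria, with $u$ ranging over $\mathbb R$. Since $P\ge b$, the set $\Gamma$ is closed in $\mathbb R^{N+m+1}$.

### B. Linearization and Assembly Paths

Let $e$ have support $S$, and let $S\subseteq T\subseteq\{i:G_i=0\}$. We denote by $\Sigma_T$ the system

$$\begin{aligned}
\dot\xi_i+\xi_i'&=-(\mu_i+F_i+r_i)\xi_i-\phi_i\,(\partial_PF_i\,p+w),\\
\xi_i(0,t)&=\int k_ie^{-R_i}(\xi_i-\phi_i\,\partial_PR_i\,p),\qquad p=D_\alpha\sum_{j\in S}z_j\int g_j\xi_j,
\end{aligned}\tag{4}$$

for $i\in T$, with input $w$. We write it as $\dot\xi=\mathcal A_T\xi-\phi w$ on $L^1(0,A)^T$. Thus $\Sigma_S$ is the linearization for the species present, and $\Sigma_T$ also tracks infinitesimal populations of the species in $T\setminus S$. Let $\mathcal A_i^0$ be the generator of the $i$th equation with $p=w=0$.

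We use the following classical facts [15]–[17]. The operators $\mathcal A_T$ and $\mathcal A_i^0$ generate eventually compact semigroups. Hence each right half-plane contains finitely many eigenvalues, and the spectral mapping theorem holds. The spectrum of $\mathcal A_i^0$ is $\{\lambda:\chi_i(r_i+\lambda,P)=1\}$. It consists of the algebraically simple eigenvalue $0$, with eigenvector $\phi_i$, and of eigenvalues with negative real part.

Let $Z(P)$ be the set of nonzero eigenvalues of $\mathcal A_1^0,\dots,\mathcal A_N^0$. By the Riemann–Lebesgue lemma and Rouché's theorem, there is $\sigma>0$, locally independent of $P$, such that

$$Z(P)\subset\{\operatorname{Re}\lambda<-\sigma\}.\tag{5}$$

A number $\lambda\in\mathbb C$ is *uncontrollable* for $\Sigma_T$ if some bounded functional $\ell\ne0$ satisfies $\ell(\lambda-\mathcal A_T)=0$ and $\ell\phi=0$. The system $\Sigma_T$ is *stabilizable* if every such $\lambda$ has negative real part.

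**Definition 1.** An equilibrium with support $S$ is **tame** if every uncontrollable $\lambda$ of $\Sigma_S$ lies in $Z(P)$.

A point of $\Gamma$ with support $S$ and $T=\{i:G_i=0\}$ is **regular** if

$$\text{the derivative of }(z_S,P,u)\mapsto(G_T,H)\text{ is onto},\tag{6}$$

and if, in case $T\neq S$, the point is tame. In that case (6) forces $T=S\cup\{j\}$ for a single $j$, and we call the point a **vertex**.

An **assembly path** to $e^*$ is an arc in $\Gamma\cap\{u_-<u<u_+\}$ from a point with $z=0$ to $e^*$, on which all points are regular and tame points are dense.

**Lemma 1.** Near a regular point that is not a vertex, $\Gamma$ is an analytic curve of equilibria with support $S$. Near a vertex, $\Gamma$ is the union of two analytic half-curves meeting there:

- equilibria $e(s)$ with support $S$ and $G_j=s\le0$;
- equilibria $E(\theta)$ with $G_j=0$ and $z_j=\theta\ge0$.

The curve $e(s)$ continues analytically, as a curve of equilibria, to small $s>0$.

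*Proof.* Near the point, $z_S>0$ and $G_i<0$ for $i\notin T$. On $\Gamma$ this forces $G_S=0$, and $z_i=0$ for $i\notin T$. If $T=S$, apply the implicit function theorem. At a vertex, (6) makes $(z_S,z_j,P,u)\mapsto(G_S,H,G_j,z_j)$ a local analytic diffeomorphism. In these coordinates $\Gamma$ is given by $G_S=0$, $H=0$, $G_j\le0\le z_j$, and $G_jz_j=0$. ∎

**Lemma 2.** If (6) holds, then $0$ is not uncontrollable for $\Sigma_T$. At a vertex, both $\Sigma_S$ and $\Sigma_T$ are stabilizable.

*Proof.* We solve $\mathcal A_T\xi-\phi w=h$ for arbitrary $h$. Write $h_i=\mathcal A_i^0\hat\xi_i+\beta_i\phi_i$ with scalars $\beta_i$, and try $\xi_i=\hat\xi_i+\partial_P\phi_i\,p+\eta_i\phi_i$. Differentiating the equations for $\phi_i$ with respect to $P$ reduces the problem to

$$\partial_Pr_i\,p-w=\beta_i\quad(i\in T),\qquad p-D_\alpha\sum_{j\in S}z_j(\partial_Pc_j\,p+\eta_jc_j)=D_\alpha\sum_{j\in S}z_j\int g_j\hat\xi_j .$$

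The left sides form the derivative in (6), applied to $((z_j\eta_j)_{j\in S},p,w)$. A solution therefore exists, and the first claim follows.

At a vertex, $\Sigma_S$ is stabilizable by tameness and (5). Suppose $\lambda\ne0$ is uncontrollable for $\Sigma_T$, with $\operatorname{Re}\lambda\ge0$ and functional $\ell$. The subspace $\{\xi_S=0\}$ is invariant, and $\mathcal A_T$ acts on it as $\mathcal A_j^0$. Since $\lambda-\mathcal A_j^0$ is onto, $\ell$ vanishes on this subspace. Then $\lambda$ is uncontrollable for the quotient system $\Sigma_S$, a contradiction. ∎

### C. System Transformation

We describe each species by its size $z_i=\int x_i$ and its age distribution $\psi_i=x_i/z_i$. Let $\mathcal Y$ be the set of pairs $y=(z,\psi)$ in which $z\in[0,\infty)^N$ and each $\psi_i$ is an almost everywhere positive probability density. We use the $L^1$ topology for $\psi$. Thus an absent species still has an age distribution.

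Given $y\in\mathcal Y$, let $\hat x_i$ solve (1a)–(1b) with initial profile $\psi_i$, where

$$P(t)=b+D_\alpha\sum_jz_j\int g_j\,\hat x_j(\cdot,t).\tag{7}$$

Then $x_i=z_i\hat x_i$ solves (1). A *schedule* is an admissible input $v$ on an interval $[0,\tau]$. It maps $y$ to $y^+=\Psi_v(y)$, where

$$z_i^+=z_ie^{\Lambda_i},\qquad\psi_i^+=e^{-\Lambda_i}\hat x_i(\cdot,\tau),\qquad\Lambda_i=\ln\int\hat x_i(\cdot,\tau).\tag{8}$$

An equilibrium $e$ gives a fixed point $y(e)=(z,\phi(\cdot,P))$, at which $\Lambda_i=\tau G_i$. All equilibria with $z=0$ give the same point, which we call $y^0$.

**Proposition 1.** Solutions are unique, exist for all time, and remain in $\mathcal Y$. On each bounded time interval, $\rho$ is bounded in terms of an upper bound on $\rho(0)$, uniformly over admissible inputs. The maps $\Lambda$ and $\psi^+$ extend analytically in $(y,v)$ to a neighborhood, in $\mathbb R^N\times\{\psi:\int\psi_i=1\}\times C[0,\tau]$, of each pair consisting of a point of $\mathcal Y$ and a continuous schedule.

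*Proof.* For a given continuous $P(\cdot)$, integration along characteristics reduces (1a)–(1b) to a linear Volterra equation for the births. Its Neumann series shows that $\hat x_i\in C([0,\tau];L^1)$ is analytic in $(\psi_i,P(\cdot),v)$. It also gives positivity and the comparison principle.

The derivative of the right side of (7) with respect to $P(\cdot)$, applied to $\delta P$, is bounded at time $t$ by $C\int_0^t|\delta P|$. Hence (7) has a unique local solution. This derivative is also quasinilpotent, so the implicit function theorem gives the analytic extension.

Comparison with $F_i=R_i=d_i=u=0$ bounds $x_i$ from above. On bounded intervals, $P$ therefore stays in a compact subset of $(0,\infty)^m$, and the solution is global. Replacing $F_i,R_i,u$ by their maxima on such an interval gives the lower bound on $x_i$. ∎

Near an equilibrium with support $S$, we use the coordinates $\eta=(\ln z_S,\psi)$ and regard the remaining sizes as parameters. At a vertex we also use

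$$\eta=\big(\ln z_S,\ \psi,\ \ln(z_j/\theta)\big).\tag{9}$$

The last coordinate $\eta_j$ advances by $\Lambda_j$, evaluated at $z_j=\theta e^{\eta_j}$. In the coordinates (9), the map (8) is therefore analytic in $\theta$ through $\theta=0$. For $\theta=0$ it has the fixed point $\eta^0=(\ln z_S,\phi,0)$.

In either case, write $\eta^+=\Phi(\eta,v)$ for the map with all parameters equal to zero. Let $\mathsf A=\partial_\eta\Phi$ and $\mathsf B=\partial_v\Phi$ at the fixed point. Take $T=S$ in the first case and $T=S\cup\{j\}$ in the second.

**Lemma 3.** Some power of $\mathsf A$ is compact. Suppose a left eigenvector of $\mathsf A$, with eigenvalue $\nu$ and $|\nu|\ge e^{-\sigma\tau}$, annihilates the range of $\mathsf B$. Then $\nu=e^{\tau\lambda}$ for an uncontrollable $\lambda$ of $\Sigma_T$. If $\Sigma_T$ is stabilizable, then $\|\mathsf A+\mathsf B\mathsf K\|<1$ for some bounded $\mathsf K$ and some equivalent norm.

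*Proof.* For $i\in T$, use the tangent coordinates $\xi_i=\phi_i\,\delta\eta_i+\delta\psi_i$, where $\eta_i$ is the logarithmic size coordinate. Then $\mathsf A$ is block lower triangular. Its first block is $e^{\tau\mathcal A_T}$. The other blocks, for $i\notin T$, are induced by $e^{\tau\mathcal A_i^0}$ on $L^1/\operatorname{span}\phi_i$. Every block has a compact power, hence so does $\mathsf A$.

By (5), the latter blocks have spectral radius below $e^{-\sigma\tau}$. The eigenvector is therefore a functional $\ell$ of $\xi_T$ alone, with

$$\ell e^{\tau\mathcal A_T}=\nu\ell,\qquad\ell e^{t\mathcal A_T}\phi=0\quad\text{for all }t\ge0 .$$

Such functionals form a finite-dimensional space that is invariant under the adjoint semigroup. This space contains a left eigenvector of $\mathcal A_T$, which proves the second claim.

For the last claim, apply the Hautus test and pole placement on the finite-dimensional spectral subspace belonging to $|\nu|\ge1$. This makes the spectral radius of $\mathsf A+\mathsf B\mathsf K$ less than one. ∎

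## III. Control Design

Fix a coexistence equilibrium $e^*$ with $u^*\in(u_-,u_+)$ and a stabilizable linearization.

### A. Feedback Structure

A *rule* consists of an open set $U\subset\mathcal Y$ and a schedule $v(y)$ for each $y\in U$, all of the same duration.

Rule $0$ is the local feedback $v=u^*+\mathsf K(\eta-\eta^*)$ from Lemma 3, with $\tau=1$. Its domain $U_0$ is a ball around $y(e^*)$, small enough that the input is admissible and the distance to $\eta^*$ contracts by a fixed factor.

A **ladder** is a finite list of rules, starting with rule $0$, with the following property. For each $q\ge1$ and $\underline z>0$, repeated application of rule $q$ takes every $y\in U_q$ with $\min_iz_i\ge\underline z$ into $U_0\cup\dots\cup U_{q-1}$. The sampled state stays in $U_q$ until then, and the number of applications is bounded in terms of $\underline z$.

A ladder defines the following sampled-data feedback.

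> At each sampling time, apply the rule of lowest index whose domain contains $y$. If there is none, apply $u_+$ for one time unit. Sample again when the schedule ends.

Call $y\in\mathcal Y$ **good** if it lies in the domain of a rule of some ladder. Call an equilibrium $e$ good if $y(e)$ is good.

The good points form an open set. If $\Psi_v(y)$ lies in a domain $U_q$ of a ladder, we may append the rule that applies $v$ on $\Psi_v^{-1}(U_q)$. Hence *a point that can be steered arbitrarily close to a good point is good*. Our aim is to show that the extinct state $y^0$ is good.

### B. Motion Along a Branch of Equilibria

With a scalar input, an unstable mode can become uncontrollable at some points of a branch. The next lemma crosses such points.

**Lemma 4.** Let $e(s)$ be an analytic curve of equilibria with support $S$. Suppose that $u_-<u<u_+$ at $s=0$, and that (6) holds there with $T=S$. Then there is $\delta>0$ with the following property. If $|s_0|,|s_1|<\delta$ and $e(s_0)$ is tame, then $y(e(s_0))$ can be steered arbitrarily close to $y(e(s_1))$. In particular, if $e(s_1)$ is good, so is $e(s_0)$.

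*Proof.* *Step 1: Spectral splitting.* Choose $\tau$ so that $e^{\tau\lambda}\neq1$ for every nonzero eigenvalue $\lambda$ of $\mathcal A_S$ at $s=0$. Let $\mathsf A(s),\mathsf B(s)$ be the derivatives of $\Phi$ at $e(s)$. The operator $\mathsf A(0)-I$ is Fredholm. By Lemmas 2 and 3, $[\mathsf A(0)-I,\ \mathsf B(0)]$ is onto. Hence $[\mathsf A(s)-I,\ \mathsf B(s)]$ has an analytic right inverse for small $s$.

Choose $\kappa\in(e^{-\sigma\tau},1)$ so that the circle $|\nu|=\kappa$ misses the spectrum of $\mathsf A(0)$. For small $s$, the spectral projection $\Pi(s)$ for $|\nu|>\kappa$ is analytic and has constant finite rank $n$. Factor it analytically as $\Pi=\iota\pi_0$, where $\pi_0$ maps onto $\mathbb R^n$ and $\pi_0\iota=I$. Put $J_0=\pi_0\mathsf A\iota$. For a suitable equivalent norm and small $\delta$, we have $\|\mathsf A(I-\Pi)\|<\kappa$ when $|s|<\delta$. Thus

$$\|\mathsf A(s)h\|\le\kappa\|h\|+C|\pi_0(s)h|.\tag{10}$$

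We also take $\delta$ so small that (5) holds along the curve, the input stays in $(u_-,u_+)$, and $\Phi$ has bounded second derivatives near the curve.

We may assume $s_0<s_1$. By tameness and Lemma 3, the pair $(J_0,\pi_0\mathsf B)$ is controllable at $s_0$. It remains so with inputs restricted to some finite-dimensional space $W\subset C[0,\tau]$, on which we fix an inner product. The determinant $\Delta(s)$ of the corresponding $n$-step controllability Gramian is analytic and nonzero at $s_0$. Its zeros in $[s_0,s_1]$ therefore have order at most some integer $K\ge0$. If $n=0$, take $K=0$ and use no corrections below.

*Step 2: A slow approximate solution.* We construct $\eta(s,\varepsilon)$ and $v(s,\varepsilon)$, polynomial in $\varepsilon$ and equal to the equilibrium at $\varepsilon=0$, such that

$$\Phi\big(\eta(s,\varepsilon),v(s,\varepsilon)\big)=\eta(s+\varepsilon,\varepsilon)+O(\varepsilon^{2K+1}).\tag{11}$$

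The coefficients of $\varepsilon^k$, for $1\le k\le2K$, must solve $(\mathsf A-I)\eta_k+\mathsf Bv_k=f_k$, where $f_k$ is an analytic function of $s$ determined by the lower coefficients. The right inverse from Step 1 solves these equations in turn.

Let $\mathsf A_\varepsilon(s),\mathsf B_\varepsilon(s)$ be the derivatives of $\Phi$ along this approximate solution. Starting from $\pi_0$ and $J_0$, we construct in the same way $\pi$ and $J$ such that

$$\pi(s+\varepsilon,\varepsilon)\,\mathsf A_\varepsilon(s)=J(s,\varepsilon)\,\pi(s,\varepsilon)+O(\varepsilon^{2K+1}).\tag{12}$$

At order $k$, the equation is $\pi_k\mathsf A-J_0\pi_k-J_k\pi_0=N_k$ with $N_k$ known. It has the analytic solution

$$J_k=-N_k\iota,\qquad\pi_k=-\sum_{l\ge0}J_0^{-l-1}N_k\,\mathsf A^l(I-\Pi).$$

The series converges because the circle $|\nu|=\kappa$ separates the two spectra.

*Step 3: The cost of a correction.* For $s\in[s_0,s_1]$, consider the finite-dimensional system

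$$q_{l+1}=J(s+l\varepsilon,\varepsilon)\,q_l+\pi\big(s+(l+1)\varepsilon,\varepsilon\big)\mathsf B_\varepsilon(s+l\varepsilon)\,w_l,\qquad w_l\in W.\tag{13}$$

The determinant $\Delta(s,\varepsilon)$ of its $n$-step Gramian is smooth, and $\Delta(s,0)=\Delta(s)$.

By compactness, there is $c>0$ with the following property. For small $\varepsilon$ and each $s$, some $k\le K$ satisfies $|\partial_s^k\Delta(\cdot,\varepsilon)|\ge c$ on $[s,s+K\varepsilon]$. The $k$th difference of $\Delta(\cdot,\varepsilon)$ with step $\varepsilon$ then has modulus at least $c\varepsilon^k$. Consequently,

$$\Delta(s+l\varepsilon,\varepsilon)\ge2^{-K}c\,\varepsilon^K\quad\text{for some }0\le l\le K.$$

Wait for $l$ steps, apply the minimum-norm null control for $n$ steps, and then apply zero. With $L=K+n+1$, this gives

$$q_L=0,\qquad\max_l|w_l|\le C\gamma(s)\,|q_0|,\tag{14}$$

where $\gamma(s)=\varepsilon^{-K}$. Since $\Delta(s_0)>0$, we can and do take $\gamma(s)=1$ on an initial interval $[s_0,s_0+\delta']$ that is independent of $\varepsilon$.

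*Step 4: Tracking.* Choose $\varepsilon$ so that $(s_1-s_0)/(L\varepsilon)$ is a large integer. Start the nonlinear system at $y(e(s_0))$, and apply $v(s_0+l\varepsilon,\varepsilon)+w_l$ at step $l$. Let $h_l$ be the deviation of the state from $\eta(s_0+l\varepsilon,\varepsilon)$. By (11),

$$h_{l+1}=\mathsf A_\varepsilon h_l+\mathsf B_\varepsilon w_l+O\big(\varepsilon^{2K+1}+\|h_l\|^2+|w_l|^2\big).$$

Work in blocks of $L$ steps. At the start of each block, choose the corrections (14) for $q_0=\pi h$. Let $X_k$, $\gamma_k$, and $Q_k$ be the values of $\|h\|$, $\gamma$, and $\gamma|\pi h|$ at the start of block $k$. Put $\mathcal E_k=\varepsilon^{2K+1}+(X_k+Q_k)^2$.

While $X_k+Q_k$ is small, the deviations in the block are $O(X_k+Q_k)$. The corrections and the solution of (13) are $O(Q_k)$. By (12), $\pi h$ differs from that solution by $O(\mathcal E_k)$. Together with (10), this gives constants $\kappa'\in(\kappa,1)$ and $C_1\ge1$, independent of $\varepsilon$, such that

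$$X_{k+1}\le\kappa'X_k+C_1Q_k+C\mathcal E_k,\qquad Q_{k+1}\le C\gamma_{k+1}\mathcal E_k .$$

For $V_k=X_k+(C_1/\kappa')Q_k$, we obtain

$$V_{k+1}\le\kappa'V_k+C\gamma_{k+1}\big(\varepsilon^{2K+1}+V_k^2\big),\qquad V_0=O(\varepsilon).\tag{15}$$

Initially $\gamma=1$ for a number of blocks of order $1/\varepsilon$. During this phase, (15) reduces $V_k$ geometrically to $O(\varepsilon^{2K+1})$. From then on the bound $V_k\le\varepsilon^{K+1/2}$ persists, because

$$C\varepsilon^{-K}\cdot2\varepsilon^{2K+1}\le(1-\kappa')\,\varepsilon^{K+1/2}$$

for small $\varepsilon$. The input thus stays within $O(\varepsilon^{1/2})$ of the equilibrium input, so it is admissible. The final state is within $O(\varepsilon^{1/2})$ of $y(e(s_1))$. ∎

### C. Controlled Invasion

An invader can be arbitrarily rare, so no schedule of fixed length will establish it. Instead, we hold the resident species at an equilibrium where only this invader grows, and switch when it reaches a threshold.

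**Lemma 5.** Let $e$ be a vertex with $u_-<u<u_+$. If $E(\theta)$ is good for arbitrarily small $\theta>0$, then $e$ is good.

*Proof.* Take $\tau=1$. Let $O$ be the complement of $T=S\cup\{j\}$, so that $G_i<0$ at $e$ for $i\in O$. Let $|z_O|$ denote the maximum norm.

*Capture rule.* In the coordinates (9), let $\eta^\theta$ and $u^\theta$ be the state and input of $E(\theta)$. Then $\eta^\theta\to\eta^0$ as $\theta\to0$. Lemmas 2 and 3 give a contracting gain $\mathsf K$ at $\theta=0$. Apply $v=u^\theta+\mathsf K(\eta-\eta^\theta)$.

By continuity of the derivatives, there are $\kappa<1$, $C$, and $\varrho>0$, *independent of small $\theta$*, such that $v$ is admissible and

$$\|\eta^+-\eta^\theta\|\le\kappa\|\eta-\eta^\theta\|+C|z_O|,\qquad|z_O^+|\le\kappa|z_O|,$$

whenever $\|\eta-\eta^\theta\|<\varrho$ and $|z_O|<\varrho$. Choose $\varrho_1\in(0,\varrho)$ with $C\varrho_1\le(1-\kappa)\varrho$. Then the set

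$$U_{\rm cap}=\{\|\eta-\eta^\theta\|<\varrho,\ |z_O|<\varrho_1\}$$

is invariant, and its points converge uniformly to $y(E(\theta))$.

*Holding rule.* Write $\bar\eta=(\ln z_S,\psi)$, and let $\bar\eta^s,\bar u^s$ describe $e(s)$. Lemmas 2 and 3 give a contracting gain $\bar{\mathsf K}$ at $e$ in these coordinates. Fix $s>0$ so small that $s<\delta$ in Lemma 4, the gain still contracts at $e(s)$, and $G_O<0$ and $u_-<\bar u^s<u_+$ there. Require also that $\|(\bar\eta^s,t)-\eta^0\|<\varrho/3$ for $0\le t\le2s$.

Apply $v=\bar u^s+\bar{\mathsf K}(\bar\eta-\bar\eta^s)$. Since $\Lambda_j=s$ at $e(s)$, there are $\bar\kappa<1$ and $\varrho_2>0$ such that $v$ is admissible and

$$\|\bar\eta^+-\bar\eta^s\|\le\bar\kappa\|\bar\eta-\bar\eta^s\|+C(z_j+|z_O|),\qquad\tfrac s2\le\Lambda_j\le2s,\qquad\Lambda_O<0,\tag{16}$$

whenever $\|\bar\eta-\bar\eta^s\|$, $z_j$, and $|z_O|$ are all below $\varrho_2$. Shrink $\varrho_2$ so that $\|(\bar\eta,t)-\eta^0\|<2\varrho/3$ for these $\bar\eta$ and $0\le t\le2s$.

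*Choice of threshold.* Finally, choose a small $\theta<\min(\varrho_1,\varrho_2)$ such that $E(\theta)$ is good, $2C\theta\le(1-\bar\kappa)\varrho_2$, and $\|\eta^\theta-\eta^0\|<\varrho/3$. Put

$$U_{\rm hold}=\{\|\bar\eta-\bar\eta^s\|<\varrho_2,\ z_j<\theta,\ |z_O|<\theta\}.$$

By (16), a state can leave this set only through $z_j\ge\theta$. If $z_j>0$, it does so within $1+(2/s)\ln(\theta/z_j)$ steps. At that moment $0\le\ln(z_j/\theta)\le2s$, so the state lies in $U_{\rm cap}$.

Append the capture rule, and then the holding rule, to a ladder that covers $y(E(\theta))$. The result is a ladder, so $e(s)$ is good. The vertex $e=e(0)$ is tame, and Lemma 4 shows that it is good. ∎

### D. Washout

**Lemma 6.** Under $u\equiv u_+$, the state $y(n)$ tends to $y^0$ as the integer $n\to\infty$, uniformly over solutions with $\rho(0)\le\rho_0$.

*Proof.* Constants may depend on $\rho_0$. By comparison, $x_i\le Ce^{(\zeta_i-u_+)t}$. Thus $z\to0$ and $P\to b$ exponentially. On $[n,n+1]$, the functions $F_i$ and $R_i$ differ from their values at $P=b$ by at most $\epsilon_n$, where $\epsilon_n$ decays geometrically.

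Put $\tilde x_i=e^{-G_i(b,u_+)t}x_i$. For a sufficiently large constant $C_2$ and all large $n$, the functions

$$\phi_i(a,b)\exp\big(\pm C_2\,\epsilon_n\,(t-n+A-a/2)\big)$$

are a supersolution and a subsolution for $\tilde x_i$ on $[n,n+1]$. The transport inequalities hold when $C_2\ge2$. The birth inequalities are

$$e^{\epsilon_n}\int\tilde k_i\,e^{-C_2\epsilon_na/2}\le1\le e^{-\epsilon_n}\int\tilde k_i\,e^{C_2\epsilon_na/2},$$

where $\tilde k_i=k_ie^{-R_i}\phi_i/\phi_i(0)$, evaluated at $P=b$, is a probability density. They hold for small $\epsilon_n$ when $C_2\int a\tilde k_i>2$.

Since $\sum\epsilon_n<\infty$, and Proposition 1 covers the initial interval, $\tilde x_i$ stays between two positive constants. The analytic dependence on $P(\cdot)$ now gives, in $L^1$,

$$\tilde x_i(n+1)=e^{\mathcal A_i^0}\,\tilde x_i(n)+O(\epsilon_n),$$

with $\mathcal A_i^0$ taken at $P=b$. By (5), the spectral component of $\tilde x_i(n)$ complementary to $\phi_i$ tends to zero uniformly. Dividing by $\int\tilde x_i(n)$, which is bounded below, gives $\psi_i(n)\to\phi_i(\cdot,b)$. ∎

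## IV. Global Stabilization Along an Assembly Path

**Theorem 1.** Let Assumption 1 hold. Let $e^*$ be a coexistence equilibrium with a stabilizable linearization, and suppose there is an assembly path to $e^*$. Then $e^*$ is globally stabilizable by a sampled-data state feedback with finitely many rules.

*Proof.* We first show that $y^0$ is good. Parametrize the path by $[0,1]$, with $e^*$ at $1$. Let $t_0$ be the infimum of the parameters of good points, and let $e$ be the point with parameter $t_0$.

Suppose $e$ is a vertex. Either it is good, or good points approach it along one of the half-curves of Lemma 1. If they lie on $e(s)$, then $e$ is good by Lemma 4, because it is tame. If they lie on $E(\theta)$, then $e$ is good by Lemma 5. Since the good points form an open set, $t_0=0$, and $y(e)=y^0$ is good.

Suppose $e$ is not a vertex. By Lemmas 1 and 4, all tame points of the path near $e$ are good. They are dense, so again $t_0=0$. All points of $\Gamma$ near $e$ then have $z=0$, and one of them is good. Hence $y^0$ is good.

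Take a ladder that covers $y^0$, and use its feedback. Only finitely many schedule durations occur, so closed-loop solutions exist for all time.

Let $\rho(0)\le\rho_0$. By Lemma 6, the sampled state enters $\bigcup_qU_q$ by a time that depends only on $\rho_0$. After that, the index of the active rule never increases. If rule $q\ge1$ becomes active by a time depending only on $\rho_0$, then Proposition 1 bounds $\min_iz_i$ from below at that moment. By the ladder property, the index decreases after a further time depending only on $\rho_0$. By induction, the state reaches $U_0$ by a time $t_1(\rho_0)$.

Under rule $0$, the quantity

$$\omega(t)=\|x(\cdot,t)-x^*\|_{L^1}+|u(t)-u^*|$$

decays at an exponential rate $\sigma_0>0$, with a prefactor proportional to $\|\eta-\eta^*\|$ at entry. By (1b)–(1c), the births and the environment differ from their equilibrium values by $O(\omega(t))$. We may assume that $U_0$ was chosen so small that the births exceed half their equilibrium values. Integration along characteristics gives

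$$\rho(t)\le C\sup_{[t-A,t]}\omega$$

once a time $A$ has passed since entry. Before that, the same bound holds with the supremum taken from the entry time, and with the value of $\rho$ at entry added.

Together with Proposition 1, this shows that $\sup_te^{\sigma_0t}\rho(t)$ is bounded in terms of $\rho_0$. If $\rho(0)$ is small, the solution starts in $U_0$ and the bound is $C\rho(0)$. A nondecreasing bound with these two properties is dominated by a class $\mathcal K$ function that is linear near zero. This proves (2). ∎

## V. Global Stabilization Under Invasibility

**Theorem 2.** Fix functions $\mu_i,k_i,g_i,F_i,R_i$ and input bounds that satisfy Assumption 1, and fix $u^*\in(u_-,u_+)$. For Lebesgue almost every $(d,b,\alpha)$, the following holds. Suppose that

- **(I)** every equilibrium with dilution $u^*$ that lacks a species is invadable;
- **(B)** the sizes $z$ of the uninvadable equilibria with $u\ge u^*$ are bounded.

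Then (1) has a coexistence equilibrium with dilution $u^*$ that is globally stabilizable by a sampled-data state feedback with finitely many rules.

**Remark 1.** The bound $u_-$ may be arbitrarily close to $u^*$. Condition (B) holds, for example, if every species limits itself in the following sense. For each $i$, some component $g_{i,l}$ is positive on $[0,A]$, and $r_i(P)\to-\infty$ as $P_l\to\infty$, uniformly in the other components. Then $z_i>0$ and $u\ge u^*$ bound $P_l$, and hence $z_i$.

The proof rests on the next lemma. It uses the fact that dilution multiplies the whole population by one scalar, so that it reaches every feedback loop of the model.

**Lemma 7.** For each $S$, there is a Lebesgue null set $\mathcal B_S$ of triples $(z_S,P,\alpha)$ outside which every uncontrollable $\lambda$ of $\Sigma_S$ lies in $Z(P)\cup\{0\}$.

*Proof.* System (4) depends only on $(z_S,P,\alpha)$. Fix $z_S>0$ and $P$, and let $\lambda\notin Z(P)\cup\{0\}$. For $p\in\mathbb C^m$, let $Y_i(\lambda)p$ be the unique solution of

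$$\xi'+(\lambda+\mu_i+F_i+r_i)\xi=-\phi_i\,\partial_PF_i\,p,\qquad\xi(0)=\int k_ie^{-R_i}(\xi-\phi_i\,\partial_PR_i\,p).$$

The matrix $\Xi(\lambda)=\sum_{i\in S}z_i\int g_iY_i(\lambda)$ is holomorphic in $\lambda$ and independent of $\alpha$. Put $\bar c=\sum_{i\in S}z_ic_i(P)$.

The equation $(\lambda-\mathcal A_S)\xi+\phi w=h$ is solved by

$$\xi_i=(\lambda-\mathcal A_i^0)^{-1}h_i+Y_i(\lambda)p-\phi_i\,w/\lambda,$$

provided that

$$\big(D_\alpha^{-1}-\Xi(\lambda)\big)p+\bar c\,w/\lambda=\sum_{i\in S}z_i\int g_i(\lambda-\mathcal A_i^0)^{-1}h_i .$$

If $\lambda$ is uncontrollable, this cannot be solved for every $h$. So some row vector $\ell\neq0$ satisfies

$$\ell\,\Xi(\lambda)=\ell D_\alpha^{-1},\qquad\ell\bar c=0.\tag{17}$$

Let $\mathcal B_S$ be the set of triples for which (17) has such a solution $(\lambda,\ell)$. It is $\sigma$-compact. By Fubini's theorem, it suffices to show that its $\alpha$-sections are null.

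Let $\mathcal I$ be the support of $\ell$. If $\bar c_l=0$, then $g_{i,l}\equiv0$ for all $i\in S$, and row $l$ of $\Xi$ vanishes. Thus $\bar c_{\mathcal I}=0$ would give $\ell\,\Xi=0$, contrary to (17). Hence $\ell_{\mathcal I}$ lies in a proper hyperplane of $\mathbb C^{\mathcal I}$. Moreover,

$$1/\alpha_l=(\ell\,\Xi(\lambda))_l/\ell_l,\qquad l\in\mathcal I.$$

The right side is unchanged by scaling $\ell$. It therefore defines a holomorphic map into $\mathbb C^{\mathcal I}$ from a complex manifold of dimension $1+(|\mathcal I|-2)<|\mathcal I|$.

The preimage of $\mathbb R^{\mathcal I}$ is a real analytic set, hence a countable union of submanifolds. On each of them, the derivative takes values in a proper complex subspace, so it is not onto $\mathbb R^{\mathcal I}$. By Sard's theorem, the real values of the map form a null set. There are finitely many choices of $\mathcal I$, which completes the proof. ∎

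*Proof of Theorem 2.* *Step 1: Generic regularity.* For $S\subseteq T$, define

$$\Theta_{S,T}(z_S,P,u,\alpha)=\Big(r_T(P)-u\mathbf 1,\ \ P-D_\alpha\sum_{i\in S}z_ic_i(P),\ \ \alpha\Big).$$

The equations $G_T=0$ and $H=0$ say that $\Theta_{S,T}=(d_T,b,\alpha)$. Condition (6) says that $\Theta_{S,T}$ is a submersion. The source has dimension $|S|+1+2m$, and the target has dimension $|T|+2m$. Let $\hat{\mathcal B}_S$ be the null set of source points with $(z_S,P,\alpha)\in\mathcal B_S$.

We discard the parameters for which, for some $S$ and $T$, the value $(d_T,b,\alpha)$ is of one of the following kinds.

1. A critical value of $\Theta_{S,T}$. These form a null set by Sard's theorem.
2. A point of $\Theta_{S,T}(\hat{\mathcal B}_S)$ with $|T|=|S|+1$, or of $\Theta_{S,S}(\hat{\mathcal B}_S\cap\{u=u^*\})$. Both are smooth images of null sets between spaces of equal dimension.
3. A regular value of $\Theta_{S,S}$ whose fiber, a curve, meets $\hat{\mathcal B}_S$ in positive length. The regular set is covered by countably many charts in which $\Theta_{S,S}$ is a coordinate projection. These values are therefore null by Fubini's theorem.

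For the remaining parameters, (6) holds throughout $\Gamma$. By Lemmas 2 and 7, every equilibrium outside $\hat{\mathcal B}_S$ is tame. Hence all points of $\Gamma$ are regular, tame points are dense in $\Gamma$, and all equilibria with $u=u^*$ are tame.

*Step 2: The path.* By Lemma 1, $\Gamma$ is a topological one-manifold without boundary. Choose $u_0\in(\max_i\zeta_i,u_+)$. Condition (I), applied to $z=0$, gives $u^*<u_0$.

The only equilibria with $u\ge u_0$ are those on the ray $z=0$, $P=b$. The component of $\Gamma$ containing this ray is not compact, so it is homeomorphic to $\mathbb R$. The point $(0,b,u_0)$ divides it into the ray and a second half-line, which lies in $\{u\le u_0\}$.

This second half-line is closed and not compact, so it is unbounded. By (B), and since each $c_i$ is bounded, it cannot remain in $\{u\ge u^*\}$. Let $e^*$ be its first point with $u=u^*$. This point is uninvadable, so by (I) it is a coexistence equilibrium. It is tame, so its linearization is stabilizable. The arc from $(0,b,u_0)$ to $e^*$ is an assembly path, and Theorem 1 applies. ∎

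## VI. Examples

### A. Age-Selective Predation

Take $N=m=2$ and $R_i=0$. Let $P_1$ be $b_1$ plus a nontrivial weighted prey biomass, and let $P_2$ be $b_2$ plus a nontrivial weighted predator biomass. For arbitrary positive continuous functions $f_1,f_2$, put

$$F_1(a,P)=f_1(a)\,P_2,\qquad F_2(a,P)=f_2(a)/P_1 .$$

This is the model of [3], with age-dependent vulnerability and starvation, and with background levels of food and predation. The singular case $b=0$ treated in [3] lies outside Assumption 1.

**Corollary 1.** Fix $u^*\in(u_-,u_+)$. For almost every $(d,b,\alpha)$ with

$$r_2(b)-d_2<u^*<r_1(b)-d_1<\zeta_2-d_2,$$

there is exactly one coexistence equilibrium with dilution $u^*$, and it is globally stabilizable.

*Proof.* The rate $r_1$ decreases strictly to $-\infty$ in $P_2$, and $r_2$ increases strictly to $\zeta_2$ in $P_1$. This gives uniqueness.

The first inequality excludes predator-only equilibria for $u\ge u^*$. The second excludes prey-only equilibria at $u^*$ and makes extinction invadable. Hence (I) holds.

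At a point of $\Gamma$ with prey present and $u\ge u^*$, the equation $G_1=0$ bounds $P_2$ and gives $u\le r_1(b)-d_1$. Then $G_2\le0$ and the third inequality bound $P_1$. So $P$ lies in a compact set, and $H=0$ bounds $z$. Hence (B) holds. ∎

### B. Two Competitors

In the remaining examples, take $m=N$, $R_i=0$, and $F_i(a,P)=P_i$. Then $\phi_i$ does not depend on $P$. The profiles $x_i=z_i\phi_i$ form an invariant set, on which

$$\dot z_i=z_i\big(\bar r_i-u-(Mz)_i\big),\qquad\bar r_i=\zeta_i-d_i-b_i,\qquad M_{ij}=\alpha_i\int g_{j,i}\,\phi_j\ge0.\tag{18}$$

Condition (6) says that $[M_{T,S},\ \mathbf 1]$ has full row rank.

An equilibrium is tame if the pair $(M_{S,S}D_{z_S},\mathbf 1)$ is controllable. To see this, note that $\mathcal A_S-\bigoplus_i\mathcal A_i^0$ has its range in the invariant subspace $\bigoplus_i\operatorname{span}\phi_i$. A left eigenvector with $\lambda\notin Z(P)$ therefore cannot vanish on this subspace, where $\mathcal A_S$ acts as $-M_{S,S}D_{z_S}$.

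Since $M_{S,S}D_{z_S}\mathbf 1=\bar r_S-u\mathbf 1$, all equilibria with $|S|\le2$ are tame when the $\bar r_i$ are distinct.

**Theorem 3.** In this model, let $N=2$ and $\bar r_1>\bar r_2$. Let $e^*$ be a coexistence equilibrium with $u^*\in(u_-,u_+)$. If

$$M_{11}(\bar r_2-u_-)>M_{21}(\bar r_1-u_-),\tag{19}$$

then $e^*$ is globally stabilizable. If the strict reverse inequality holds, then there are positive initial profiles from which no admissible input gives convergence to $e^*$.

*Proof.* Note that $\bar r_2\ge u^*>u_-$. Inequality (19) implies $M_{11}>M_{21}$. Lower $u$ along $z=0$ to $\bar r_1$, and then along $z_1=(\bar r_1-u)/M_{11}$, $z_2=0$. By (19), $G_2$ reaches zero at some $u>u_-$. The straight segment from that point to $e^*$ consists of solutions of $Mz+u\mathbf 1=\bar r$. Condition (6) holds throughout because $M_{11}\ne M_{21}$, and all points are tame. Theorem 1 applies.

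Under the reverse inequality, choose $\kappa<1$ slightly larger than $(\bar r_2-u_-)/(\bar r_1-u_-)$, so that $\kappa M_{11}<M_{21}$. Let $V=\ln z_2-\kappa\ln z_1$. Along (18), for some $c>0$ and all $u\ge u_-$,

$$\dot V\le-c(1+z_1)+M_{12}z_2\le-(c-M_{12}e^V)(1+z_1).$$

Here we used $z_2=e^Vz_1^\kappa\le e^V(1+z_1)$. If $M_{12}e^{V(0)}<c/2$, then $V\to-\infty$. ∎

Condition (19) allows $\det M<0$, in which case $e^*$ is a saddle. Theorem 1 thus also covers bistable communities, for which (I) fails.

### C. Cyclic Competition

Consider (18) with

$$M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix},\qquad\bar r=(20,13,6),\qquad u_-<u^*=1,\qquad z^*=(1,6,2).$$

The characteristic polynomial at $z^*$ is $\lambda^3+9\lambda^2+20\lambda+336$, so $z^*$ is exponentially unstable. The path in $\Gamma$ is as follows.

| Dilution | Support | Equilibrium $z$ |
|---|---|---|
| $u>20$ | $\emptyset$ | $(0,0,0)$ |
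| $13<u<20$ | $\{1\}$ | $(20-u,\,0,\,0)$ |
| $9.5<u<13$ | $\{1,2\}$ | $(2u-19,\,13-u,\,0)$ |
| $6<u<9.5$ | $\{2\}$ | $(0,\,13-u,\,0)$ |
| $5<u<6$ | $\{2,3\}$ | $(0,\,2u-5,\,6-u)$ |
| $1\le u<5$ | $\{1,2,3\}$ | $(0,5,1)+\frac{5-u}{4}\mathbf 1$ |

All principal minors of $M$ are nonzero. At the five vertices, $|\det[M_{T,S},\mathbf 1]|$ equals $1,1,2,1,7$. On the last segment, the Kalman determinant is a polynomial in $u$ with value $-686$ at $u=1$. Hence this is an assembly path, $z^*$ is tame, and Theorem 1 applies. Along the path, species 1 is established first, then made rare, and brought back last.

Now keep $M$, but take $\bar r_1=\bar r_2=\bar r_3>u^*$. Extinction and each single-species equilibrium are invadable at $u^*$, and there are no two-species equilibria. Thus (I) holds, and (B) holds because $z_i\le\bar r_i-u^*$. However, for every input,

$$\frac{d}{dt}\ln\frac{z_1z_2z_3}{(z_1+z_2+z_3)^3}=-\frac{\sum_{i<j}(z_i-z_j)^2}{2(z_1+z_2+z_3)}\le0 .$$

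The coexistence equilibrium maximizes this ratio. It therefore cannot be approached from any solution of (18) that starts with unequal sizes. The exceptional parameter set in Theorem 2 cannot be removed.

## VII. Conclusion

For generic models of the form (1) with bounded uninvadable equilibria, invasibility of the boundary equilibria implies that one bounded, nonselective dilution input globally stabilizes coexistence, provided the input can wash out all species. Harvesting all species at once is what makes the proof work. High dilution brings every initial condition near one state, and the path of uninvadable equilibria leads from that state to coexistence.

The resulting feedback can pass through very low densities, and it needs the model and the age profiles. Stabilization with a prescribed lower bound on the populations, or from aggregate measurements alone, is not addressed here. We also leave open a necessary and sufficient condition for three or more species.
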